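# Sharp Learning-Rate Range, Convergence Rate and Error Floor for Hybrid Federated Split Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hybrid federated split learning (HFSL), workers that split the model train with a gradient delayed by one iteration, and their pipelines restart after every aggregation. Yin, Chen and Tao proved a convergence bound for HFSL under a bounded-gradient assumption that no strongly convex loss satisfies. We replace this assumption by bounded gradient dissimilarity and prove a last-iterate bound for every learning rate $\eta<1/L$. It allows non-convex local losses, arbitrary splitting decisions, unequal numbers of local iterations and stochastic gradients. With exact gradients, $N$ local iterations and $\eta\le 1/(L+24\mu)$, it keeps the rate $1-\mu\eta$ and reduces the factor $\eta^2L^2N^2$ in the error floor to $\min\{1,\eta^2L^2N^2\}$. Closer to $1/L$, splitting can slow convergence and inflate the floor like $1/(1-\eta L)$, even without gradient noise. Matching lower bounds show that the threshold $1/L$ is exact, and that the rate exponent and the noiseless floor are optimal up to absolute constants in the worst case.

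## I. Introduction

Edge devices hold much of the data used to train machine learning models, but they have little computing power. In federated learning (FL), each worker trains the whole model and a server averages the results. In split learning, a worker hands part of the model to the server and pays with extra communication. The HFSL framework of Yin, Chen and Tao [1] lets each worker choose between the two. A worker that splits keeps two minibatches in flight to avoid idle time, so its gradient is one iteration old.

For $L$-smooth local losses, a $\mu$-strongly convex global loss and $\eta\le1/L$, Theorem 1 of [1] gives the rate $1-\mu\eta$ per local iteration. With $N$ local iterations per round, its limiting error floor has order $\eta^2L^2N^2G^2/\mu$, where $G$ bounds all gradients. The authors conclude that the delay has no effect on the rate.

A strongly convex function has unbounded gradients, however. Reading $G$ as a bound along the trajectory assumes that training is stable, and stability is what a delay puts at risk. This paper determines when HFSL is stable, how fast it converges, and how much error remains.

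### A. Related Work

Local training with fresh gradients has well-developed upper and lower bounds [2]–[5]. In that setting, a floor of order $\zeta^2/\mu$ under gradient dissimilarity $\zeta$ follows from the analysis of biased gradient descent [6]. Han et al. [7] analyze split federated learning. Their strongly convex bounds assume bounded gradients and learning rates $O(1/(LN))$. These analyses do not cover delayed local gradients.

For a single delayed sequence on a quadratic loss, the stability threshold is classical [8] and was applied to pipeline training in [9]. It equals $1/L$ for a delay of one. At this delay, Arjevani et al. [10] prove rates for quadratics with $\eta\le1/(40L)$, and Stich and Karimireddy [11] treat general losses with $\eta\le 1/(10L)$. Choi et al. [12] obtain the rate $1-\mu\eta$ for learning rates up to about $0.58/L$. Recent work [13], [14] gives non-convex guarantees for pipelined training.

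These results concern one uninterrupted sequence. HFSL restarts the sequence in every round, so a temporary overshoot can compound. For example, consider a delay of two on the loss $Lw^2/2$. The uninterrupted sequence is stable for $\eta L<(\sqrt5-1)/2\approx0.618$ [8]. If it restarts every four iterations, each round multiplies the error by $1-4\eta L+\eta^2L^2$, and it diverges just above $\eta L=2-\sqrt2\approx0.586$. Stability of the uninterrupted sequence therefore does not settle the question.

### B. Contributions and Outline

- We find a potential that does not increase over any three delayed iterations. It shows that for $\eta\le1/L$, a worker with splitting never exceeds its initial local loss, even if that loss is non-convex.
- We prove a convergence bound for HFSL on the whole range $\eta<1/L$ without bounded gradients. The range does not shrink as the number of local iterations grows.
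- We prove matching lower bounds for exact gradients. They reveal a growth of the error floor that requires both delay and heterogeneous data.

Section II describes the system. Section III states and discusses the results, and Section IV concludes. The proofs are in the appendices.

## II. System Model

There are $K$ workers. Worker $k$ has $D_k$ samples, weight $p_k=D_k/\sum_jD_j$, and local loss $F_k$ on a Euclidean space. The global loss is $F=\sum_kp_kF_k$.

In round $t$, worker $k$ sets $w_{k,t}^{-1}=w_{k,t}^0=W_{t-1}$ and performs $N_k\ge1$ iterations:

$$
w_{k,t}^n=w_{k,t}^{n-1}-\eta\,\xi_{k,t}^n-\eta
\begin{cases}
\nabla F_k(w_{k,t}^{n-1}),&\text{without splitting},\\
\nabla F_k(w_{k,t}^{n-2}),&\text{with splitting}.
\end{cases}
\tag{1}
$$

The server then forms $W_t=\sum_kp_kw_{k,t}^{N_k}$. Here $\xi_{k,t}^n$ is the minibatch noise, and setting it to zero gives the recursion analyzed in [1].

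Let $N^{\min}$ and $N^{\max}$ be the smallest and largest $N_k$. The mean number of iterations and its relative imbalance are

$$
\bar N=\sum_kp_kN_k,\qquad \chi=\frac1{\bar N}\sum_kp_k|N_k-\bar N|\le2 .
$$

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## III. Convergence Analysis of HFSL

### A. Assumptions

**Assumption 1** ($L$-smoothness). Each $\nabla F_k$ is $L$-Lipschitz.

**Assumption 2** ($\mu$-strong convexity). The global loss $F$ is $\mu$-strongly convex with $\mu>0$. Its minimizer is $w^*$.

**Assumption 3** (Bounded dissimilarity). $\|\nabla F_k(w)-\nabla F(w)\|\le\zeta$ for all $k$ and $w$.

**Assumption 4** (Bounded variance). Given the earlier rounds, the workers' noises are independent of each other. Given also the worker's earlier iterations, $\xi_{k,t}^n$ has mean zero and second moment at most $\sigma^2$.

Assumptions 1 and 2 are the conditions used in the proof in [1]. A gradient bound $G$ implies Assumption 3 with $\zeta=2G$.

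### B. Analysis of Convergence Bound

The first lemma explains why restarting the pipeline is safe.

**Lemma 1.** *Let $\nabla f$ be $L$-Lipschitz and $0<\eta\le1/L$. Let $x_{-1}=x_0$ and $x_n=x_{n-1}-\eta\nabla f(x_{n-2})$. Then*

$$
U_n=f(x_n)+\frac\eta2\|\nabla f(x_n)-\nabla f(x_{n-1})\|^2
$$

*satisfies $U_{n+3}\le U_n$, and $f(x_n)\le f(x_0)$, for every $n\ge0$.*

*Proof.* See Appendix A.

For $0<\eta<1/L$, define

$$
\theta=\min\Big\{\mu\eta,\frac{1-\eta L}{24}\Big\},\qquad
R=\max\Big\{1,\frac{24\min\{\mu\eta,1/N^{\min}\}}{1-\eta L}\Big\},
$$

$$
\Gamma=\min\{1,\ \eta LN^{\max}+\chi\},\qquad
\Lambda=\frac{N^{\max}}{N^{\min}}\min\Big\{1,\ \eta LN^{\max}+\sum_kp_k^2\Big\}.
$$

**Theorem 1.** *Let Assumptions 1–4 hold and $0<\eta<1/L$. For all splitting decisions and all $\tau\ge0$,*

$$
\mathbb E[F(W_\tau)]-F(w^*)\le(1-\theta)^{N^{\min}\tau}\big(F(W_0)-F(w^*)\big)+\hat\alpha,
$$

*where*

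$$
\hat\alpha=C\Big(\Gamma^2R\,\frac{\zeta^2}{\mu}+\Lambda\,\frac{\eta^2L\sigma^2}{\theta}\Big).
$$

*In particular, $\theta=\mu\eta$ and $R=1$ whenever $\eta\le1/(L+24\mu)$.*

*Proof.* See Appendix B.

We call $W$ a *fixed point* if one round started at $W$ returns $W$. The loss gap at a fixed point is a lower bound on any valid error floor.

**Theorem 2.** *Let $L\ge1800\mu$, $\zeta>0$ and $\sigma=0$. Consider two workers of equal weight, each performing $N$ iterations. In each case below, there are losses satisfying Assumptions 1–3 with the stated property.*

*(i) If $N\ge3$ and $0<\eta<1/L$, then for any splitting decisions there is a fixed point with $F(W)-F(w^*)\ge c\,\Gamma^2\zeta^2/\mu$.*

*For the remaining cases, let both workers split and let $N$ be a multiple of $6$.*

*(ii) If $0<\eta<1/L$, there is a fixed point with $F(W)-F(w^*)\ge c\,\Gamma^2R\,\zeta^2/\mu$.*

*(iii) If $0<\eta<1/L$, there are identical local losses for which $F(W_\tau)-F(w^*)\ge e^{-C\theta N\tau}(F(W_0)-F(w^*))$ for all $W_0$ and $\tau$.*

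*(iv) If $1/L\le\eta\le1/\mu$, there are identical local losses for which every point is a fixed point.*

*Proof.* See Appendix C.

### C. Discussion

*Comparison with [1].* Take $\sigma=0$, $N_k=N$ and $\eta\le1/(L+24\mu)$. Theorem 1 becomes

$$
F(W_\tau)-F(w^*)\le(1-\mu\eta)^{N\tau}\big(F(W_0)-F(w^*)\big)+C\min\{1,\eta^2L^2N^2\}\frac{\zeta^2}{\mu}.
$$

This is the rate of [1] under a weaker assumption. When $\eta$ has order $1/L$, the floor is smaller by a factor of order at least $N^2$. Theorem 2(i) shows that this floor is optimal. By Theorem 2(iv), the endpoint $\eta=1/L$ must be excluded.

*Effect of splitting.* Without splitting or noise, each iteration with $\eta\le1/L$ satisfies

$$
F(w^n)\le F(w^{n-1})-\tfrac\eta2\|\nabla F(w^{n-1})\|^2+\tfrac\eta2\zeta^2,
$$

as in [6]. By convexity of $F$, FL therefore has rate $1-\mu\eta$ and floor at most $\zeta^2/(2\mu)$ on the whole range. With splitting, the worst-case rate tends to one and the worst-case floor tends to infinity as $\eta\uparrow1/L$. The delay is thus harmless in order unless $1-\eta L$ is small compared with $\mu/L$.

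*Unequal local iterations.* The term $\chi$ cannot be dropped. Take two equally weighted workers without splitting, with $F_{1,2}(w)=\mu w^2/2\pm\zeta w$. As $\eta\to0$, the fixed point tends to $\frac\zeta\mu\frac{N_2-N_1}{N_1+N_2}$, where the loss gap is $\chi^2\zeta^2/(2\mu)$. This is the objective inconsistency of Wang et al. [15]. All gradients on the trajectory from the fixed point are at most $2\zeta$. Hence, for $N_1\ne N_2$, the $O(\eta^2)$ floor of [1] fails even when $G$ is read as a trajectory bound.

*Number of rounds.* For a target accuracy $\epsilon_0>\hat\alpha$, it suffices to take

$$
\tau\ge\frac1{\theta N^{\min}}\ln\frac{F(W_0)-F(w^*)}{\epsilon_0-\hat\alpha}.
$$

## IV. Conclusion

We proved that HFSL converges linearly to a neighborhood of the optimum for every $\eta<1/L$ without bounded gradients, and that this range cannot be enlarged in general. The rate exponent and the floor are tight up to absolute constants in the settings of Theorem 2. We do not claim that the noise term or the full dependence on unequal $N_k$ is optimal. The exact threshold for deeper pipelines is left open.

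## Appendix A: Proof of Lemma 1

Write $f_n=f(x_n)$ and $g_n=\nabla f(x_n)$. Since $L\le1/\eta$, smoothness gives

$$
f(x-\eta a)\le f(x)-\tfrac\eta2\|\nabla f(x)\|^2+\tfrac\eta2\|a-\nabla f(x)\|^2 .
$$

Apply this with $(x,a)=(x_n,g_{n-1})$ and with $(x,a)=(x_{n+1},g_n+g_{n+1})$. Then use $\|g_{n+3}-g_{n+2}\|\le\eta L\|g_{n+1}\|$. We obtain

$$
U_n\ge f_{n+1}+\tfrac\eta2\|g_n\|^2\ge f_{n+3}+\tfrac\eta2\|g_{n+1}\|^2\ge U_{n+3}.
$$

We have $U_0=f_0$. The first inequality and $\|g_1-g_0\|\le\|g_0\|$ give $U_1\le U_0$. Hence $f_n\le U_n\le f_0$ for $n\equiv0,1\pmod3$. For $n\equiv2\pmod 3$, the first inequality gives $f_n\le U_{n-1}\le f_0$. ∎

## Appendix B: Proof of Theorem 1

### 1) Scaling and basic inequalities

Multiply all losses and noises by $\eta$, so that the learning rate is one. Translate so that $w^*=0$. Put

$$
h=\eta L,\quad m=\eta\mu,\quad z=\eta\zeta,\quad s=\eta\sigma,\quad \varepsilon=1-h,\quad \omega=\theta/m\le1,\quad \nu=\omega z^2+hs^2 .
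$$

Fix a round, condition on the earlier rounds, and write $W=W_{t-1}$ and $W^+=W_t$. The notation $X\preceq X'$ means $\mathbb EX\le\mathbb EX'+C\nu$.

Let $\Phi=F-F(0)$. It suffices to find a deterministic $q_*\in[0,(1-\theta)^{N^{\min}}]$, the same in every round, with

$$
\mathbb E\Phi(W^+)\le q_*\Phi(W)+C(1-q_*)\big(\Gamma^2Rz^2/m+\Lambda hs^2/\theta\big).
\tag{2}
$$

Iterating (2) and dividing by $\eta$ proves the theorem.

The functions $\psi_k=F_k-F_k(0)-\Phi$ are $z$-Lipschitz, vanish at $0$, and satisfy $\sum_kp_k\psi_k=0$. Since $\Phi(x)\ge m\|x\|^2/2$, the shifted local loss

$$
\tilde F_k=\Phi+\psi_k+z^2/(2m)
$$

is nonnegative. Fix $k$ and write $f=\tilde F_k$. Strong convexity of $\Phi$ gives

$$
f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac m2\|x'-x\|^2-2z\|x'-x\|.
\tag{3}
$$

Taking $x'=0$ yields

$$
f(x)\le\frac{z^2}{2m}+\langle\nabla f(x),x\rangle+2z\|x\|-\frac m2\|x\|^2\le\frac{z^2+(\|\nabla f(x)\|+2z)^2}{2m}.
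\tag{4}
$$

Suppose that worker $k$ splits. Write its iterates as $x_n=x_{n-1}-g_{n-2}-\xi_n$, where $g_n=\nabla f(x_n)$. Define

$$
f_n=f(x_n),\quad u_n=g_n-g_{n-1},\quad r_n=g_n-g_{n-1}+g_{n-2},\quad U_n=f_n+\tfrac12\|u_n\|^2 .
$$

The noise satisfies

$$
|\mathbb E\langle g_j,\xi_i\rangle|\le4hs^2\qquad(j\le i+2).
\tag{5}
$$

For $j<i$, the expectation is zero. Otherwise, let $x_j'$ be the iterate obtained by setting $\xi_i,\xi_{i+1},\xi_{i+2}$ to zero. It is determined before iteration $i$, so $\mathbb E\langle\nabla f(x'_j),\xi_i\rangle=0$. The difference $x_j-x_j'$ consists of at most three noise vectors and one gradient difference of norm at most $h\|\xi_i\|$. Its root mean square is at most $4s$, and Cauchy–Schwarz gives (5).

For $|i-j|\le2$, write $x_i-x_j=a+\xi$, where $a$ and $\xi$ collect the gradients and the noises of the intervening updates. Put $d=g_i-g_j$. We claim that for every $\gamma\in[0,1]$,

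$$
f_i-f_j\succeq\langle g_j,a\rangle+\tfrac12\|d\|^2-\tfrac{1-\gamma}4\|a-d\|^2-2\gamma z\|a-d\|+\tfrac\varepsilon4\big(\|d\|^2+(1-\gamma)\|a\|^2\big).
\tag{6}
$$

This is a variant of the smooth interpolation inequalities of Taylor, Hendrickx and Glineur [16].

To prove it, take any vector $b$. Bound $f(x_i-b)$ from above by smoothness at $x_i$, and from below by smoothness or by (3) at $x_j$. This gives

$$
f_i-f_j\ge\langle g_j,a+\xi\rangle+\langle d,b\rangle-\tfrac h2\|b\|^2-\min\big\{\tfrac h2\|a+\xi-b\|^2,\ 2z\|a+\xi-b\|\big\}.
$$

The first entry of the minimum, with $b=(a+d)/2$, gives the case $\gamma=0$. The second entry, with $b=d+\xi$, gives the case $\gamma=1$. In both cases, the terms containing $\xi$ have expectation $O(hs^2)$ by (5). A convex combination proves (6).

### 2) Progress of one worker

We divide the local iterations into blocks of three, preceded by at most one single iteration and followed by at most one. Put $\beta=15\theta/8$.

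**A block.** We label the start of the block by $0$, without assuming $x_{-1}=x_0$. Let $v=g_0+g_3=r_2+r_3$. Apply (6) to the pair $(0,1)$ with $\gamma=0$, and to the pair $(1,3)$ with $\gamma=\omega$. Expanding the squares gives

$$
U_0-f_1\succeq\tfrac12\|g_0\|^2+\tfrac14\|r_1\|^2+\tfrac\varepsilon4\big(\|u_1\|^2+\|g_{-1}\|^2\big),
\tag{7}
$$

$$
f_1-f_3\succeq\tfrac12\|g_1\|^2-\tfrac12\|g_0\|^2+\tfrac{1+\omega}4\|v\|^2-2\omega z\|v\|+\tfrac\varepsilon4\|g_1-g_3\|^2 .
$$

Moreover, $\|u_3\|\le h\|g_1+\xi_3\|$ and $(1+\varepsilon)h^2\le1-\varepsilon$, so

$$
\tfrac12\|g_1\|^2\succeq\tfrac12\|u_3\|^2+\tfrac\varepsilon2\big(\|u_3\|^2+\|g_1\|^2\big).
$$

Adding the three inequalities gives

$$
U_0-U_3\succeq\tfrac14\|r_1\|^2+\tfrac{1+\omega}4\|v\|^2-2\omega z\|v\|+\tfrac\varepsilon4Q,
\tag{8}
$$

where

$$
Q=\|g_{-1}\|^2+\|u_1\|^2+2\|g_1\|^2+\|g_1-g_3\|^2+2\|u_3\|^2 .
$$

Next, add the first inequality of (4) at $x_0$ and at $x_3$, and use

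$$
\langle g_0,x_0\rangle+\langle g_3,x_3\rangle=\tfrac12\langle v,x_0+x_3\rangle+\tfrac12\langle g_0-g_3,x_0-x_3\rangle .
$$

Completing the squares in $\|x_0\|$ and $\|x_3\|$ gives

$$
f_0+f_3\le\frac{4z^2+(\|v\|+4z)^2}{4m}+\tfrac12\langle g_0-g_3,x_0-x_3\rangle .
$$

Here $x_0-x_3=g_{-1}+g_0+g_1+\xi_1+\xi_2+\xi_3$. By Cauchy–Schwarz,

$$
\|g_0-g_3\|^2\le2Q,\qquad\|g_{-1}+g_0+g_1\|^2\le4Q,\qquad\|u_0\|^2+\|u_3\|^2\le\tfrac52Q .
$$

Using (5) and $\sqrt2+5/4<3$, we get

$$
U_0+U_3\preceq\frac{4z^2+(\|v\|+4z)^2}{4m}+3Q .
\tag{9}
$$

Subtract $\beta$ times (9) from (8). Since $3\beta\le\varepsilon/4$ and $(1+\omega)/4\ge\omega/2$,

$$
(1-\beta)U_0-(1+\beta)U_3\succeq\omega\Big[\tfrac12\|v\|^2-2z\|v\|-\tfrac{15}{32}\big(4z^2+(\|v\|+4z)^2\big)\Big]\ge-C\omega z^2 .
$$

We have $(1-\beta)/(1+\beta)\le e^{-2\beta}$ and $U_0\ge0$. Together with (8), this proves

$$
U_3\preceq e^{-15\theta/4}U_0,\qquad U_0-U_3\succeq\tfrac14\big(\|r_1\|^2+\|r_2+r_3\|^2\big).
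\tag{10}
$$

**The first iteration of the round.** Here $g_{-1}=g_0$, $U_0=f_0$ and $r_1=g_1$. Add (6) twice for the pair $(0,1)$ and once for the pair $(1,0)$, all with $\gamma=\omega$:

$$
U_0-U_1\succeq\tfrac{1+3\omega}4\|g_1\|^2-6\omega z\|g_1\|+\tfrac{3\varepsilon}4\|u_1\|^2 .
$$

By (4),

$$
\beta U_1\le\tfrac{15\omega}{16}\big(z^2+(\|g_1\|+2z)^2\big)+\tfrac\beta2\|u_1\|^2 .
$$

Since $(1+3\omega)/4\ge\omega$, completing the square gives $(1+\beta)U_1\preceq U_0$. Also, $\ln(1+\beta)\ge\beta-\beta^2/2\ge7\theta/4$, because $\theta\le1/24$. Therefore

$$
U_1\preceq e^{-7\theta/4}U_0,\qquad U_0-U_1\succeq\tfrac14\|r_1\|^2 .
\tag{11}
$$

**The last iteration.** By (4),

$$
U_n\le\frac{z^2+(\|g_n\|+2z)^2}{2m}+\|g_n\|^2+\|g_{n-1}\|^2 .
$$

Use (7) at index $n$ and $3\theta/4\le\varepsilon/32$ to get

$$
(1-\tfrac{3\theta}4)U_n-f_{n+1}\succeq\tfrac{15}{32}\|g_n\|^2-\tfrac{3\omega}8\big(z^2+(\|g_n\|+2z)^2\big)\ge-C\omega z^2 .
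$$

With (7), this gives

$$
f_{n+1}\preceq e^{-3\theta/4}U_n,\qquad U_n-f_{n+1}\succeq\tfrac14\|r_{n+1}\|^2 .
\tag{12}
$$

**The whole round.** Write $N=N_k$ and $w_k=x_N$. If $N\equiv0\pmod3$, use blocks only. If $N\equiv1$, use (11) and then blocks. If $N\equiv2$, use (11), then blocks, then (12). In every case the exponents add up to at least $5\theta N/4$. Summing the geometrically discounted errors gives

$$
\mathbb E\tilde F_k(w_k)\le e^{-5\theta N_k/4}\tilde F_k(W)+C\nu\min\{N_k,1/\theta\}.
\tag{13}
$$

We also need to control

$$
Z_k=(x_0-g_0)-(x_N-g_N)=\sum_{n=1}^N(r_n+\xi_n).
$$

The second inequalities in (10)–(12) group $\sum_nr_n$ into at most $N$ vectors. Their expected squared norms add up to at most $4(f_0-\mathbb Ef_N)+CN\nu$. Apply $2z\|a\|\le\|a\|^2/240+240z^2$ to each vector. The noise contributes at most $2zs\sqrt N\le Nz^2+s^2$. Hence

$$
2z\,\mathbb E\|Z_k\|\le\tfrac1{60}\big(\tilde F_k(W)-\mathbb E\tilde F_k(w_k)\big)+CN_k(z^2+hs^2)+s^2 .
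\tag{14}
$$

For a worker without splitting, every iteration has the form of the first iteration above. Thus (11) gives $f_n\preceq e^{-7\theta/4}f_{n-1}$ and $f_{n-1}-f_n\succeq\|g_n\|^2/4$. In this case $Z_k=\sum_{n=1}^N(g_n+\xi_n)$, so (13) and (14) hold as well.

### 3) Aggregation

Let $d_k=w_k-W^+$ and $B_k=F(w_k)-F(W^+)-\langle\nabla F(W^+),d_k\rangle$. Since $F$ is $m$-strongly convex and $1$-smooth,

$$
B_k\ge\max\big\{\tfrac m2\|d_k\|^2,\ \tfrac12\|\nabla F(w_k)-\nabla F(W^+)\|^2\big\}.
\tag{15}
$$

From $\sum_kp_kd_k=0$ and $\sum_kp_k\psi_k(W^+)=0$, we get

$$
\Phi(W^+)+\frac{z^2}{2m}\le\sum_kp_k\big(\tilde F_k(w_k)-B_k+z\|d_k\|\big).
\tag{16}
$$

Let $\mathcal S=\{k:mN_k\le1\}$ and $J(x)=x-\nabla F(x)$. Write $d_k=a_k+b$, where

$$
a_k=J(w_k)-J(W)+\nabla F(w_k)-\nabla F(W^+),\qquad b=J(W)-J(W^+).
$$

The identity $\sum_kp_kd_k=0$ implies

$$
\sum_{k\in\mathcal S}p_k\|b\|\le\sum_{k\in\mathcal S}p_k\|a_k\|+\sum_{k\notin\mathcal S}p_k\|d_k\| .
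$$

So $\sum_kp_k\|d_k\|$ is at most twice the right-hand side. By (15) and $\|J(w_k)-J(W)\|\le\|Z_k\|+2z$,

$$
2z\|a_k\|\le B_k+2z\|Z_k\|+6z^2,\qquad 2z\|d_k\|\le B_k+2z^2/m .
$$

Substituting in (16) gives

$$
\Phi(W^+)+\frac{z^2}{2m}\le\sum_kp_k\tilde F_k(w_k)+\sum_{k\in\mathcal S}p_k\big(2z\|Z_k\|+6z^2\big)+\sum_{k\notin\mathcal S}p_k\frac{2z^2}m .
\tag{17}
$$

Put

$$
q_k=e^{-6\theta N_k/5},\qquad q=\sum_kp_kq_k,\qquad A=\frac{Rz^2}m+\Big(h+\frac1{N^{\min}}\Big)\frac{s^2}\theta .
$$

Insert (14) and then (13) into (17). For $k\in\mathcal S$ we have $\theta N_k\le1$, and

$$
\tfrac{59}{60}e^{-5x/4}+\tfrac1{60}\le e^{-5x/4}(1+x/20)\le e^{-6x/5}\qquad(0\le x\le1).
$$

Thus, for every worker, the coefficient of $\tilde F_k(W)\ge0$ is at most $q_k$. The definition of $R$ gives

$$
\min\{1,mN_k\}\le R\min\{1,\theta N_k\},
$$

and $\min\{1,\theta N_k\}\le2(1-q_k)$. So the error terms of worker $k$ add up to at most $C(1-q_k)A$. Therefore

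$$
\mathbb E\Phi(W^+)\le q\Phi(W)+\sum_kp_kq_k\psi_k(W)+C(1-q)A .
$$

The middle sum also equals $-\sum_kp_k(1-q_k)\psi_k(W)$. It is therefore at most

$$
\min\{q,1-q\}\,z\|W\|\le2q(1-q)\big(\Phi(W)/20+10z^2/m\big).
$$

Set $q_*=q(1+(1-q)/10)$. Then $1-q_*\ge0.9(1-q)$ and, since $\theta\le1/24$,

$$
q_*\le q^{0.9}\le e^{-1.08\,\theta N^{\min}}\le(1-\theta)^{N^{\min}} .
$$

We have shown that $\mathbb E\Phi(W^+)\le q_*\Phi(W)+C(1-q_*)A$. If $hN^{\max}>1/25$, then $\Gamma\ge1/25$ and $h+1/N^{\min}\le C\Lambda h$, so (2) follows.

### 4) Small learning rates

It remains to treat $hM\le1/25$, where $M=N^{\max}$. Here we use the standard client-drift argument, as in [2].

Let $g=\nabla F(W)$, and let $X$ be the largest root mean square distance of a local iterate from $W$. Summing (1) gives $X\le M(\|g\|+z+hX)+\sqrt Ms$. Hence $X\le2M(\|g\|+z)+2\sqrt Ms$.

Write $W^+=W-\bar N(g+e)-\Xi$, where $\Xi$ is the weighted sum of all noises. Then $\mathbb E\Xi=0$ and $\mathbb E\|\Xi\|^2\le Ms^2\sum_kp_k^2$. The vector $e$ is the sum of $\sum_kp_k(N_k/\bar N-1)\nabla\psi_k(W)$ and an average of gradient differences. So its root mean square is at most $\chi z+hX$, and

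$$
\mathbb E\|e\|^2\le\tfrac8{625}\|g\|^2+C(\Gamma^2z^2+h^2Ms^2).
$$

By smoothness and $h\bar N\le1/25$,

$$
\begin{aligned}
\mathbb E\Phi(W^+)&\le\Phi(W)-\bar N\big(\tfrac34-\tfrac2{25}\big)\|g\|^2+\tfrac{27}{25}\bar N\,\mathbb E\|e\|^2+h\,\mathbb E\|\Xi\|^2\\
&\le\Phi(W)-\tfrac{\bar N}2\|g\|^2+C\bar N(\Gamma^2z^2+\Lambda hs^2).
\end{aligned}
$$

Since $\|g\|^2\ge2m\Phi(W)$, inequality (2) holds with $q_*=1-m\bar N\le(1-\theta)^{N^{\min}}$. ∎

## Appendix C: Proof of Theorem 2

We keep the scaling of Appendix B. Define

$$
P_{-1}=P_0=1,\qquad P_n(\lambda)=P_{n-1}(\lambda)-\lambda P_{n-2}(\lambda).
$$

On a quadratic of curvature $\lambda$, $n$ iterations multiply the error by $P_n(\lambda)$ with splitting, and by $(1-\lambda)^n$ without splitting. We use three facts.

- **(P1)** $|P_n(\lambda)|\le1$ for $0<\lambda\le1$. This follows from Lemma 1.
- **(P2)** $(1-2\lambda)^n\le P_n(\lambda)\le(1-\lambda)^n$ for $0<\lambda\le1/4$ and $n\ge 0$. Indeed, if one ratio of consecutive terms of the recursion lies in $[1/2,1]$, the next lies in $[1-2\lambda,1-\lambda]\subset[1/2,1]$.
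- **(P3)** If $6$ divides $N$, then $P_N(1)=1$, and $P_N(h)\ge1-N\varepsilon$ for $0<h\le1$. The impulse response at $\lambda=1$ is the periodic sequence $1,1,0,-1,-1,0,\dots$. The recursion at $\lambda=h$ adds $N$ forcing terms $\varepsilon P_{n-2}(h)$, each of size at most $\varepsilon$.

### 1) Proof of (i)

We give the two workers different curvatures, as in the lower bounds of [2], [3], and truncate the difference so that Assumption 3 holds everywhere.

For $0<\lambda\le1/4$, let $\Sigma_k(\lambda)$ be the distance that worker $k$ travels in one round on a quadratic of curvature $\lambda$, per unit of initial gradient. It equals $\sum_{n=-1}^{N-2}P_n(\lambda)$ with splitting and $\sum_{n=0}^{N-1}(1-\lambda)^n$ without. Put $\phi(x)=\sum_{n=0}^{N-1}(1-x)^n$. In both cases, (P2) gives

$$
\phi(2\lambda)\le\Sigma_k(\lambda)\le1+\sum_{n=0}^{N-2}(1-\lambda)^n\le\phi(\lambda/3).
$$

For the last inequality, compare the first three terms together and the other terms one by one.

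Take $\lambda=h/4$ and $a=1-h/24$. Since $m\le h/48$,

$$
\varrho:=\frac{\Sigma_2(\lambda)}{\Sigma_1(m)}\le\frac{\phi(h/12)}{\phi(h/24)}\le\frac{1+a^N}{1+a}\le1-c\min\{1,hN\}.
$$

Let $g=z(1-\varrho)/(1+\varrho)$ and $W=g/m$. Define $F_{1,2}(w)=mw^2/2\pm\psi(w)$, where

$$
\psi'(w)=-z+(\lambda-m)\min\{(W-w)_+,\ 2z/\lambda\}.
$$

These losses are $h$-smooth, their average is $mw^2/2$, and $|\psi'|\le z$.

Start the round at $W$. By (P2), worker 1 stays in $[W,\infty)$, where its curvature is $m$, and moves right by $(z-g)\Sigma_1(m)$. Worker 2 stays in $[W-2z/\lambda,W]$, where its curvature is $\lambda$, and moves left by $(z+g)\Sigma_2(\lambda)$. The two distances are equal by the choice of $g$. So $W$ is a fixed point, with loss gap $g^2/(2m)\ge c\,\Gamma^2z^2/m$.

### 2) Proof of (ii)

If $\theta=m$ or $N\varepsilon>1/288$, then $R\le C$ and (i) applies. Otherwise $h\ge1/2$, and it suffices to find a fixed point with loss gap at least

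$$
c\,z^2\,\frac{\min\{N,1/m\}}{N\varepsilon}.
\tag{18}
$$

We build a loss with a curved valley. The workers oscillate across the valley while drifting along it in opposite directions. Averaging then pushes the model away from the valley, which restores the amplitude lost to damping.

**The losses.** Let $T$ be the largest multiple of $6$ not exceeding $\min\{N,1/(300m)\}$. Since $m\le1/1800$, we have $T\ge6$ and $T\ge\min\{N,1/m\}/600$. Put $\lambda=1/(100T)\ge3m$ and $Y=Tz$. Define $S\ge H>0$ by

$$
H=288N\varepsilon S,\qquad 50SH=\lambda Y^2 .
\tag{19}
$$

Let

$$
b(v)=H\sin^2\frac{\pi\min\{|v|,Y\}}{2Y},\qquad V(u,v)=5S|u-b(v)|+\frac\lambda2(u^2+v^2).
$$

Then $|b'|\le2H/Y$, and $b'$ is $5H/Y^2$-Lipschitz. By (19), $V$ is the maximum of two $\lambda/2$-strongly convex functions, so it is $\lambda/2$-strongly convex. Let $F$ be its Moreau envelope,

$$
F(x,y)=\min_{u,v}\Big\{V(u,v)+\frac h2\big((x-u)^2+(y-v)^2\big)\Big\},
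$$

and put $F_{1,2}(x,y)=F(x,y)\mp zy$.

Such an envelope of a $\gamma$-strongly convex function is $h$-smooth and $\gamma h/(\gamma+h)$-strongly convex. Its gradient is $h(x-u,y-v)$, where $(u,v)$ is the minimizer [17, Chs. 5–6]. Here the modulus of strong convexity is at least $\lambda/3\ge m$, so Assumptions 1–3 hold. Also, $F$ is even in $y$ and has minimum $F(0,0)=0$.

The minimizer satisfies

$$
h(x-u)=\lambda u+5S\varsigma,\qquad h(y-v)=\lambda v-5S\varsigma\,b'(v),
$$

where $|\varsigma|\le1$, and $\varsigma=\operatorname{sign}(u-b(v))$ if $u\ne b(v)$. Note that $5S|b'|\le\lambda Y/5$. With $\lambda'=h\lambda/(h+\lambda)$, we obtain the following.

- **(a)** If $|x|\le3S$, then $u=b(v)$. Indeed, $u>b(v)$ forces $hx>5S$, and $u<b(v)$ forces $hx<-3S$.
- **(b)** We always have $|\partial_yF-\lambda'y|\le\lambda Y/5$. For $0\le y\le4Y$, this gives $|\partial_yF|\le z/20$ and $|y-v|\le z/10$.
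- **(c)** If $y\ge2Y$, then $v\ge(hy-\lambda Y/5)/(h+\lambda)\ge Y$. Hence $b(v)=H$ and $\partial_yF=\lambda'y$.

**Motion along the valley.** Start worker 1 at $(S,0)$. Denote its iterates by $(x_n,y_n)$ and the corresponding minimizers by $(u_n,v_n)$. By symmetry, $v_0=0$.

Let $n_0$ be the first index with $y_{n_0}\ge2Y$, continuing the recursion past $N$ if necessary. By (b), up to index $n_0+1$ the increments of $y_n$ lie in $[0.95z,1.05z]$, and those of $v_n$ lie in $[0.75z,1.25z]$.

At indices $n_0$ and $n_0+1$, the numbers $z/\lambda'-y_n$ are positive and have ratio in $[1/2,1]$, because $z/\lambda'\ge100Y$. By (c) and the ratio argument of (P2), they remain positive and decreasing. Thus $y_n\ge2Y$ for all $n\ge n_0$.

It follows that the increments $\delta_j=b(v_j)-b(v_{j-1})$ are nonnegative and add up to at most $H$. For $T/6\le j\le2T/3$, we have $v_j\le5Y/6$ and $(v_j+v_{j-1})/(2Y)\in[1/16,5/6]$. Therefore

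$$
\delta_j=H\sin\frac{\pi(v_j+v_{j-1})}{2Y}\,\sin\frac{\pi(v_j-v_{j-1})}{2Y}\ge\frac H{8T}.
\tag{20}
$$

**Motion across the valley.** As long as (a) applies, $x_n=x_{n-1}-hx_{n-2}+hb(v_{n-2})$. By linearity,

$$
x_n=P_n(h)S+\sum_{j=1}^{n-2}\big(1-P_{n-1-j}(h)\big)\delta_j .
\tag{21}
$$

By (P1), this gives $|x_n|\le S+2H\le3S$. So (a) and (21) hold for all $n$ by induction, and every summand in (21) is nonnegative.

For every $i\ge0$, at least one of $P_{i-1}(h)$ and $P_{i+1}(h)$ is at most $2/3$, because $P_{i+1}\le1-hP_{i-1}$ and $h\ge1/2$. Take $n=N$ in (21), and pair $j$ with $j+2$ for $T/6\le j\le T/3$. Both indices lie in the range of (20), and each index occurs in at most two pairs. With (P3) and (19), we get

$$
x_N\ge(1-N\varepsilon)S+\frac12\cdot\frac T6\cdot\frac13\cdot\frac H{8T}=S .
$$

**The fixed point.** From any start $(x,0)$, worker 2 follows the mirror image of worker 1. So one round maps $(x,0)$ to $(\mathcal T(x),0)$, where $\mathcal T$ is continuous and $\mathcal T(S)\ge S$.

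Theorem 1 with $\tau=1$ gives $F(\mathcal T(x),0)<F(x,0)$ for large $x$. Since $F(\cdot,0)$ increases on $[0,\infty)$, this implies $\mathcal T(x)<x$. Hence $\mathcal T$ has a fixed point $x\ge S$. Its loss gap is at least $F(S,0)=hS^2/2$. By (19), $S^2=cz^2T/(N\varepsilon)$, which proves (18).

### 3) Proof of (iii) and (iv)

Take $F_1(w)=F_2(w)=\lambda w^2/2$ with $\lambda\in[m,h]$. Each round multiplies the loss by $P_N(\lambda)^2$. For (iv), take $\lambda=1$ and use (P3).

For (iii), if $\theta=m$, take $\lambda=m$ and use (P2). Otherwise $\varepsilon=24\theta<24m$, so $h\ge1/2$. If also $N\varepsilon\le1/2$, take $\lambda=h$ and use (P3).

In the remaining case $N\varepsilon>1/2$, we use the explicit solution

$$
P_N(\lambda)=\lambda^{(N+1)/2}\,\frac{\sin((N+2)\varphi)}{\sin\varphi},\qquad\lambda=\frac1{4\cos^2\varphi}.
$$

Let $\varphi_h\in[\pi/4,\pi/3)$ correspond to $\lambda=h$. Choose $\varphi\in[\varphi_h-\pi/(N+2),\varphi_h]$ with $|\sin((N+2)\varphi)|=1$. The corresponding $\lambda$ lies in $(1/4,h]\subset[m,h]$. On this interval of angles, $\frac{d}{d\varphi}\ln\lambda=2\tan\varphi\le2\sqrt3$. Therefore

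$$
P_N(\lambda)^2\ge\lambda^{N+1}\ge e^{-2\sqrt3\pi}h^{N+1}\ge e^{-CN\varepsilon},
$$

where the last step uses $N\varepsilon>1/2$. Since $\varepsilon=24\theta$, this proves (iii). ∎
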